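# Recovery of Sparse Probability Measures from Gaussian Moments: Exact Savings and Recovery Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a probability vector with $k$ atoms out of $n$ from linear measurements. Pilanci, El Ghaoui and Chandrasekaran proposed to maximize each coordinate by a linear program and keep the sparsest solution. They proved a sufficient condition for recovery and asked how likely recovery is for a Gaussian matrix. We answer this question with a limit formula valid from $k=2$ up to linear sparsity. We also extend the scheme to programs that maximize the mass of $r$ coordinates. For every $r\le k$ with $r=o(n)$, the number of measurements saved over the simplex constraint alone is
$$(2+o(1))\,r\left(\sqrt{\log(n/k)}+\sqrt{\log(k/r)}\right)^2$$
with probability tending to one. No nonnegative linear objective with $r$ nonzero coefficients saves asymptotically more, even if it is chosen with knowledge of the matrix and the unknown measure.

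## 1 Introduction

We are interested in the problem
$$\min_{1^Tx=1,\ x\ge0}\ \mathbf{card}(x)\quad:\quad Ax=b,\tag{1}$$
where $A\in\mathbb R^{m\times n}$ and $b=Ax^*$ for a probability vector $x^*$ with support $S$, $|S|=k$. Pilanci, El Ghaoui and Chandrasekaran [1] maximize each $x_i$ over the feasible set and select the sparsest of the $n$ solutions. Their Theorem 3.1 is a sufficient condition for one of these programs to return $x^*$. The probability of recovery for Gaussian $A$ is left open there.

The scheme should be compared with mere feasibility, because the feasible set of (1) is often a single point. The Gaussian threshold for this event is due to Donoho and Tanner [2], and its relevance to simplex constraints is stressed in [3], where the relaxation of [1] is tested numerically. More generally, the Gaussian phase transition of any one convex program is understood in location [4], [5] and in shape [6], [7]. This covers weighted programs built from prior knowledge of part of the support [8].

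These results do not determine the performance of the scheme, whose success is a union of many dependent events. Moreover, for $k\gg\log n$ its advantage turns out to be smaller than the width of the phase transition, so the limit laws of the separate programs cannot detect it.

We therefore reveal the measurements one at a time, as in [9], and compare the methods on the same sequence. Section 2 extends the scheme and gives an exact recovery condition. Section 3 states the two main theorems, which give the number of measurements saved and the probability of recovery. Sections 4 to 6 contain the proofs.

## 2 Optimizing over $r$ atoms at a time

Let $\|x\|_{(r)}$ be the sum of the $r$ largest entries of a probability vector $x$. For $r\le\mathbf{card}(x)$,
$$\frac1{\max_ix_i}\le\frac r{\|x\|_{(r)}}\le\mathbf{card}(x),$$
so maximizing $\|x\|_{(r)}$ tightens the relaxation of [1]. The equivalent penalty $1-\|x\|_{(r)}$ is known as the trimmed lasso [10]. Its minimization splits into programs of the form
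$$\mathrm{LP}(c):\qquad\max_{1^Tx=1,\ x\ge0}\ c^Tx\quad:\quad Ax=b.$$
The *scheme of order $r$* solves $\mathrm{LP}(1_T)$ for every $T$ with $1\le|T|\le r$ and returns the sparsest solution found. Order one is the selection scheme of [1]. We say that $\mathrm{LP}(c)$ *recovers* $x^*$ if $x^*$ is its only solution.

### 2.1 An exact recovery condition

Let $a_1,\dots,a_n$ be the columns of $A$. Call an index set $I$ *exposed* if some affine function vanishes at $a_j$ for $j\in I$ and is positive at every other column. Put
$$K_I=\{h\in\mathbb R^n:\ 1^Th=0,\ h_j\ge0\text{ for }j\notin I\}.$$
The feasible directions at $x^*$ form the cone $K_S\cap\ker A$. Hence
$$\mathrm{LP}(c)\text{ recovers }x^*\iff c^Th<0\text{ for all nonzero }h\in K_S\cap\ker A.\tag{2}$$

**Proposition 2.1.** *Suppose that the columns indexed by $S$ are affinely independent, and let $T\subseteq S$. Some $c\ge0$ with support $T$ recovers $x^*$ if and only if $S\setminus T$ is exposed.*

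*Proof.* Let $f$ expose $S\setminus T$. Put $c_i=f(a_i)$ on $S$ and $c_j=0$ elsewhere. A nonzero $h\in K_S\cap\ker A$ has $h_{S^c}\ne0$ by affine independence, and $\sum_jf(a_j)h_j=0$. Thus $c^Th=-\sum_{j\notin S}f(a_j)h_j<0$.

Conversely, the dual of $\mathrm{LP}(c)$ minimizes $f(b)$ over affine $f$ with $f(a_j)\ge c_j$ for all $j$. If $x^*$ is the only primal solution, strict complementarity gives a dual solution with equality exactly on $S$. This function exposes $S\setminus T$. $\square$

For $T=\emptyset$ this is the face criterion of [2]. For $T=\{i\}$ the sufficiency is the dual form of Theorem 3.1 of [1]. That condition therefore cannot be weakened for a single program. What remains is to determine how much is gained by searching over $T$.

## 3 Recovering a Measure from Gaussian Moments

Let $A_m$ consist of the first $m$ rows of an infinite array with $n$ columns and independent $\mathcal N(0,1)$ entries. The vector $x^*$ is deterministic, with arbitrary positive weights on $S$. Define:

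- $M_0$, the least $m$ for which $x^*$ is the only feasible point;
- $M_r$, the least $m$ for which some $\mathrm{LP}(1_T)$ with $1\le|T|\le r$ recovers $x^*$;
- $M_r^+$, the least $m$ for which some $\mathrm{LP}(c)$ with $c\ge0$ and $\mathbf{card}(c)\le r$ recovers $x^*$.

By (2), each property persists as $m$ grows. Clearly $M_r^+\le M_r\le M_0$.

**Proposition 3.1.** *If $m\ge k\ge r$, then almost surely the scheme of order $r$ returns $x^*$ exactly when $m\ge M_r$.*

*Proof.* By affine independence, the support $S'$ of another feasible point with at most $k$ atoms must omit an element of $S$. Given the columns in $S'$, the vector $b$ has a density, so it almost surely avoids their affine hull. Thus $x^*$ is the unique sparsest feasible point.

It remains to check that each $\mathrm{LP}(1_T)$ has only one solution. Let $f$ be dual optimal, and let $I$ index its tight constraints. All solutions are supported on $I$, so uniqueness holds if $|I|\le m+1$. If $|I|\ge m+2$, a fixed nonconstant vector in $\mathbb R^I$ is almost surely not an affine function of the columns in $I$. So $1_T$ is constant on $I$, and $f$ is constant. Then $f\ge1$ and $I\subseteq T$, contradicting $|T|\le m$. $\square$

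From now on $\rho\in(0,1)$ is fixed, $n\to\infty$, and $k,r$ may depend on $n$. "With high probability" (w.h.p.) means with probability tending to one, and $o_P,O_P$ denote orders in probability.

**Theorem 3.2.** *Let $1\le r\le k\le\rho n$ and $r=o(n)$. Then both $M_0-M_r$ and $M_0-M_r^+$ equal*
$$(2+o_P(1))\,r\left(\sqrt{\log(n/k)}+\sqrt{\log(k/r)}\right)^2.$$

In particular, the $n$ programs of [1] save between $(2+o_P(1))\log n$ and $(4+o_P(1))\log n$ measurements. The saving is largest at $k=\sqrt n$.

**Corollary 3.3.** *Let $1\le r\le k\le\rho n$. Then $M_r/M_0\to1$ in probability if and only if $r/k\to0$. If $k=o(n)$, then $M_r/M_0=1-r/k+o_P(1)$.*

To state the recovery probability, let $\psi_j(t)=\mathbb E(\gamma-t)_+^j$ for $\gamma\sim\mathcal N(0,1)$. For $1\le p<n$, let $\tau_p>0$ solve $p\tau_p=(n-p)\psi_1(\tau_p)$, and set
$$\Delta_p=p\tau_p^2+(n-p)\psi_2(\tau_p),\qquad\sigma_p^2=(n-p)\psi_2(\tau_p)\left(1+\tau_p^2-\psi_2(\tau_p)\right).$$
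Let $Z_1,\dots,Z_k$ be jointly normal, with mean zero, variance one and pairwise correlation $\left(\frac{k-2}{k-1}\right)^2$. Let $F_k$ be the distribution function of $\min_iZ_i$.

**Theorem 3.4.** *Let $2\le k\le\rho n$. Uniformly in $m\ge k$,*
$$\mathbb P(\text{the scheme of order one returns }x^*)=F_k\!\left(\frac{m-k-\Delta_{k-1}}{\sigma_{k-1}}\right)+o(1).$$

With $\Phi$ the normal distribution function, $F_2(z)=1-\Phi(-z)^2$. As $k\to\infty$ we have $F_k\to\Phi$, because the $Z_i$ are a common normal variable plus independent terms of variance $O(1/k)$.

### 3.1 Two consequences for the original scheme

*Selecting by cardinality matters.* If $x^*$ is the unique feasible maximizer of $\max_ix_i$, then the program $\mathrm{LP}(e_i)$ of a largest atom recovers it. For $k\ge2$, a fixed such program saves only $2\log(n/k)+o(\log n)$ measurements on average, by (7) below. When $k$ grows like a power of $n$, searching therefore saves more than being told the largest atom. Demanet and Hand [11] observed a similar effect numerically when finding sparse vectors in subspaces.

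*Corollary 3.2 of [1] does not hold as stated.* It asserts recovery whenever the convex hull of the columns outside $S$ contains no extreme point of the hull of those in $S$. Take $k=3$ and $m=\lfloor3\log n\rfloor$. By Lemmas 4.1 and 4.2, each singleton in $S$ is exposed after $(2+o_P(1))\log n$ measurements, so the hypothesis holds w.h.p. However, $M_1=(4+o_P(1))\log n$.

## 4 Estimating the Cone of Feasible Directions

We write $|\cdot|$ for the Euclidean norm and $g,g'$ for independent standard Gaussian vectors. The Gaussian width of a compact set is $w(X)=\mathbb E\max_{x\in X}\langle g,x\rangle$. It suffices to prove each limit along a further subsequence of any given subsequence, and we do so freely.

### 4.1 Known results

For a polyhedral cone $K$, let $\Pi_K$ be the Euclidean projection onto $K$. Let $J(K)$ be the dimension of the face whose relative interior contains $\Pi_Kg$, and put $\delta(K)=\mathbb EJ(K)$. Let $Q(K)$ be the number of independent uniform linear hyperplanes needed to cut $K$ down to $\{0\}$. We use the following facts from [5], [12] and [13].

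**(F1)** The variable $|\Pi_Kg|^2$ is chi-square with the random number $J(K)$ of degrees of freedom, and $\operatorname{Var}J(K)\le2\delta(K)$. If $K\neq\{0\}$ and $E$ is its set of unit vectors, then $w(E)^2\le\delta(K)\le w(E)^2+1$.

**(F2)** If $L$ is a uniform subspace of codimension $j$, then $J(K\cap L)$, averaged over $L$, has the law of $(J(K)-j)_+$. This is the kinematic formula.

**(F3)** By the Crofton formula and interlacing, there is a coupling with $J(K)\le Q(K)\le J(K)+1$. Also, for $\lambda>0$,
$$\mathbb P\big(Q(K)\le\delta(K)-\lambda\big)\le4\exp\left(-\frac{\lambda^2}{8(\delta(K)+\lambda)}\right).$$

We also need Gordon's comparison [14], in the form of [15, Theorem 3].

**(F4)** For compact $X,Y$, continuous $\phi$ and a standard Gaussian matrix $G$,
$$\mathbb P\Big(\min_{x\in X}\max_{y\in Y}\,\langle y,Gx\rangle+\phi(x,y)\le t\Big)\le2\,\mathbb P\Big(\min_{x\in X}\max_{y\in Y}\,|x|\langle g,y\rangle+|y|\langle g',x\rangle+\phi(x,y)\le t\Big).$$

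If $X$ and $Y$ consist of unit vectors, (F4) and Gaussian concentration give, uniformly in $X,Y$,
$$\min_{x\in X}\max_{y\in Y}\langle y,Gx\rangle\ge w(Y)-w(X)-O_P(1).\tag{3}$$

### 4.2 The cone of a single support

**Lemma 4.1.** *For $1\le p\le\rho n$, the number $\tau_p$ decreases in $p$, and*
$$\tau_p^2\asymp\log(n/p),\qquad(n-p)\psi_2(\tau_p)\le2p,\qquad\sigma_p^2\asymp\Delta_p\asymp p\tau_p^2.$$
*If $p=o(n)$, then $\tau_p^2\sim2\log(n/p)$ and $\sigma_p^2\sim2\Delta_p\sim2p\tau_p^2$.*

*Proof.* The function $t/\psi_1(t)$ increases from $0$ to $\infty$ and equals $(n-p)/p$ at $\tau_p$. Also $\log\psi_1(t)\sim-t^2/2$. This gives the claims on $\tau_p$. Integration by parts gives
$$j\psi_{j-1}(t)=t\psi_j(t)+\psi_{j+1}(t),\qquad j\ge2.\tag{4}$$
Hence $t\psi_2\le2\psi_1\le t\psi_2(1+3/t^2)$. So $(n-p)\psi_2(\tau_p)$ lies between $2p/(1+3/\tau_p^2)$ and $2p$. The rest follows from $\psi_2(\tau_p)\le1/2$. $\square$

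Write $\tau=\tau_k$, $\Delta=\Delta_k$ and $N=n-k$. Decompose $1^\perp=W\oplus V$ orthogonally, where $W$ consists of the vectors supported on $S$ and $V$ of those constant on $S$. Then $\dim W=k-1$ and $K_S=W\oplus C$, where $C=K_S\cap V$. A vector $v\in V$ equals $-\ell(v)$ on $S$, where
$$\ell(v)=\frac1k\sum_{j\notin S}v_j,\qquad|v|^2=k\ell(v)^2+|v_{S^c}|^2.$$

Put $g_0=k^{-1/2}\sum_{i\in S}g_i$, $R=|(g_{S^c}-\tau)_+|$ and $R_0^2=N\psi_2(\tau)=\mathbb ER^2$. For $v\in C$,
$$\langle g,v\rangle=\sqrt k\,\ell(v)(\sqrt k\,\tau-g_0)+\sum_{j\notin S}(g_j-\tau)v_j\le\sqrt k\,\ell(v)(\sqrt k\,\tau-g_0)+R|v_{S^c}|.\tag{5}$$
Since $R$ is 1-Lipschitz in $g$, we have $\mathbb E(R-R_0)^2\le2\operatorname{Var}R\le2$.

The next lemma follows the methods of [4], [5], [6]. We prove it to have explicit constants over the whole range of $k$.

**Lemma 4.2.** *For $1\le k\le\rho n$ we have $|\delta(C)-\Delta|\le2$, and $(M_0-k-\Delta)/\sigma_k$ converges in law to $\mathcal N(0,1)$.*

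*Proof.* By (5), $|\Pi_Cg|^2\le H:=(\sqrt k\,\tau-g_0)^2+R^2$, and $\mathbb EH=\Delta+1$. Take $v\in C$ with $v_{S^c}=(g_{S^c}-\tau)_+$. Then $\mathbb E\ell(v)=\tau$ and $k\operatorname{Var}\ell(v)\le2$. Therefore
$$\delta(C)\ge\mathbb E\big(2\langle g,v\rangle-|v|^2\big)\ge2\Delta-(\Delta+2).$$
This proves the first claim, and also $\mathbb E\big|H-|\Pi_Cg|^2\big|\le3$. Consequently
$$|\Pi_Cg|^2=\Delta-2\sqrt k\,\tau g_0+(R^2-R_0^2)+O_P(1).$$

The two middle terms are independent. By (4), their variances sum to $4k\tau^2+N(\psi_4(\tau)-\psi_2(\tau)^2)=\sigma_k^2+2\Delta$. If $k/n$ has a positive limit, $R^2$ obeys the classical central limit theorem. If $k/n\to0$, then $\operatorname{Var}R^2\le3N\psi_2(\tau)=o(\Delta)$. In both cases the sum is asymptotically normal.

Since $J(C)/\Delta\to1$ in probability, (F1) gives
$$\mathbb Ee^{it(|\Pi_Cg|^2-\Delta)/\sqrt\Delta}=e^{-t^2}\,\mathbb Ee^{it(J(C)-\Delta)/\sqrt\Delta}+o(1).$$
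So $(J(C)-\Delta)/\sigma_k$ is asymptotically standard normal. Finally, $M_0$ has the law of $Q(K_S)$ and $J(K_S)=k-1+J(C)$, so (F3) applies. $\square$

Since $\Delta_p=\min_t\,[pt^2+(n-p)\psi_2(t)]$, for $k\ge2$ we have
$$\tau_k^2-1\le\Delta_k-\Delta_{k-1}\le\tau_{k-1}^2.\tag{6}$$
By Proposition 2.1 and (F3), the mean saving of $\mathrm{LP}(e_i)$ for a fixed $i\in S$ is thus
$$\delta(K_S)-\delta(K_{S\setminus\{i\}})+O(1)=2\log(n/k)+o(\log n).\tag{7}$$

## 5 Counting the Saved Measurements

Put
$$\beta=\sqrt{2\log(k/r)},\qquad\Lambda=r(\tau+\beta)^2.$$
If $r=o(n)$, Lemma 4.1 shows that $\tau+\beta\to\infty$ and that $\Lambda$ is asymptotic to the expression in Theorem 3.2. It suffices to prove
$$M_0-M_r\ge(1-o_P(1))\Lambda,\qquad M_0-M_r^+\le(1+o_P(1))\Lambda.\tag{8}$$

In Sections 5.1 to 5.3 we assume $r/k\to0$. Then $\beta\to\infty$ and $\Lambda=o(\Delta)$. We will stop about $\Lambda$ measurements before $M_0$, using only the $V$-components of the feasible directions. At that time these components are nearly parallel, while the map that determines the $W$-components still has its unconditioned law.

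### 5.1 Separating the coordinates on the support

**Lemma 5.1.** *There are independent standard Gaussian vectors $\xi_1,\xi_2,\ldots\in V$ with the following property. Let $\mathcal F_q$ be the sigma-field of $\xi_1,\dots,\xi_q$, let $C_q=C\cap\{\xi_1,\dots,\xi_q\}^\perp$, and let $m=k-1+q$. Then*
$$K_S\cap\ker A_m=\{v+\Sigma_q^{1/2}G_qv:\ v\in C_q\}.$$
*Here $G_q:V\to W$ is standard Gaussian, $\Sigma_q^{-1}$ is standard Wishart on $W$ with $m$ degrees of freedom, and $G_q,\Sigma_q,\mathcal F_q$ are independent.*

*Proof.* Let $B_m$ and $D_m$ be the restrictions of $A_m$ to $W$ and $V$. They are independent. Condition on all the $B_m$.

The spaces $\ker B_{k-1+q}^T$ have dimension $q$, and they are nested after padding with zeros. Choose orthonormal $z_1,z_2,\dots$ whose first $q$ members span the $q$th space. Then $\xi_j=D_{k-1+j}^Tz_j$ are independent standard Gaussian vectors.

Set $\Sigma_q=(B_m^TB_m)^{-1}$ and $G_q=-\Sigma_q^{1/2}B_m^TD_m$. The equation $B_mu+D_mv=0$ holds exactly when $v\perp\xi_1,\dots,\xi_q$ and $u=\Sigma_q^{1/2}G_qv$. The rows of $\Sigma_q^{1/2}B_m^T$ are orthonormal and orthogonal to $z_1,\dots,z_q$. So $(G_q,\xi_1,\dots,\xi_q)$ is standard Gaussian whatever the values of the $B_m$. $\square$

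In particular $M_0=k-1+Q$, where $Q=\min\{q:C_q=\{0\}\}$.

### 5.2 Stopping before the feasible set collapses

**Lemma 5.2.** *Let $s\to\infty$ with $s=o(\Delta)$. There is a bounded $(\mathcal F_q)$-stopping time $\nu$ such that, with $E$ the set of unit vectors of $C_\nu$, in probability*
$$\frac{Q-\nu}s\to1,\quad\frac\nu\Delta\to1,\quad\frac{w(E)}{\sqrt s}\to1,\quad\sup_{v\in E}\left|\frac{\sqrt\Delta\,\ell(v)}\tau-1\right|\to0,\quad\operatorname{diam}E\to0.$$

*Proof.* Let $d_q=\delta(C_q)$. For an integer $0\le j\le d_q$, Jensen's inequality, (F2) and (F1) give
$$\mathbb E\big[(d_{q+j}-(d_q-j))^2\mid\mathcal F_q\big]\le\mathbb E\big[((J(C_q)-j)_+-(d_q-j))^2\mid\mathcal F_q\big]\le2d_q.\tag{9}$$
Put $s_i=2^is$, and let $i_0$ be the largest $i$ with $s_i\le d_0$. Define
$$\nu_{i_0+1}=0,\qquad\nu_i=\nu_{i+1}+\lfloor(d_{\nu_{i+1}}-s_i)_+\rfloor\quad(i=i_0,\dots,0),\qquad\nu=\nu_0.$$
These are stopping times, and they are at most $N$ because $d_q\le N-q$.

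If $s_i\le d_{\nu_{i+1}}\le3s_i$, then (9) bounds the conditional mean of $(d_{\nu_i}-s_i)^2$ by $12s_i+2\le14s_i$. This hypothesis holds for $i=i_0$. For $0<\eta\le1/2$, it holds at the next step whenever $|d_{\nu_i}-s_i|\le\eta s_i$. Summing Chebyshev's inequality over the steps gives
$$\mathbb P(|d_\nu-s|>\eta s)\le\sum_{i\ge0}\frac{14}{\eta^2s_i}=\frac{28}{\eta^2s}.$$
So $d_\nu/s\to1$, and (F1) gives the third limit. Given $\mathcal F_\nu$ with $C_\nu\ne\{0\}$, the variable $Q-\nu$ has the law of $Q(C_\nu)$. Thus (F1) and (F3) give the first limit. The second follows because $Q/\Delta\to1$.

For a unit vector $v\in C$, define $\theta(v)\in[0,\pi/2]$ by $\cos\theta(v)=\sqrt k\,\ell(v)$. Define $\theta_0$ by $(\sqrt k\,\tau,R_0)=\sqrt\Delta(\cos\theta_0,\sin\theta_0)$. Fix a small $\eta>0$, and let $X$ be the set of unit $v\in C$ with $|\theta(v)-\theta_0|\ge\eta$. If $X$ is nonempty, (5) gives
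$$w(X)\le\sqrt\Delta\cos\eta+\mathbb E|g_0|+\mathbb E|R-R_0|\le\sqrt\Delta\cos\eta+3.$$
Let $q_0=\lceil\Delta\cos^2(\eta/2)\rceil$. Apply (3) to the matrix with rows $\xi_1,\dots,\xi_{q_0}$, taking for $Y$ the unit sphere, whose width is at least $\sqrt{q_0}-1$. It follows that $C_{q_0}\cap X=\emptyset$ w.h.p.

Since $\nu\ge q_0$ w.h.p., we obtain $\sup_E|\theta(v)-\theta_0|\to0$. By Lemma 4.1, $\cos\theta_0$ is bounded away from zero, so the fourth limit follows.

Finally, for $v,v'\in E$ the vector $(v+v')/|v+v'|$ also lies in $E$. As $\ell$ is linear, the fourth limit forces $|v+v'|\to2$ uniformly. Hence $\operatorname{diam}E\to0$. $\square$

### 5.3 Choosing the objective

Fix $\varepsilon\in(0,1)$ and apply Lemma 5.2 with $s=(1\pm\varepsilon)^2\Lambda$. There is an $\mathcal F_\nu$-measurable event, of probability tending to one, on which the last four limits hold with a deterministic $o(1)$ error. We condition on $\mathcal F_\nu$ within this event, and all estimates below are uniform over it.

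Now $q=\nu$ and $E$ are fixed. Since $\{\nu=q\}\in\mathcal F_q$, the pair $\Sigma=\Sigma_q$, $G=G_q$ keeps the law given in Lemma 5.1. Let $P$ be the orthogonal projection onto $W$. For a unit vector $c$ supported on at most $r$ elements of $S$, put $u_c=\sqrt\Delta\,\Sigma^{1/2}Pc$. The feasible direction $h(v)=v+\Sigma^{1/2}Gv$ satisfies
$$\sqrt\Delta\,c^Th(v)=-\sqrt\Delta\,\ell(v)\,1^Tc+\langle u_c,Gv\rangle.\tag{10}$$
Put $L=\sqrt{2\log\binom kr}$. Then $L\le(1+o(1))\beta\sqrt r$ and $\sqrt r+L=o(\sqrt q)$.

We claim that
$$\sup_c\big||u_c|-1\big|=o_P(1).\tag{11}$$
The vectors $Pc$ lie in $\binom kr$ fixed subspaces of dimension $r$, and $1-r/k\le|Pc|^2\le1$. On each subspace, the inverse of the compression of $\Sigma$ is a Schur complement of $\Sigma^{-1}$. It is therefore standard Wishart with $q+r$ degrees of freedom. The square roots of its eigenvalues are within $\sqrt r+t$ of $\sqrt{q+r}$, except with probability $2e^{-t^2/2}$ [16]. A union bound with $t=L+q^{1/4}$ proves (11), since $q\sim\Delta$.

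*No objective saves more.* Take $s=(1+\varepsilon)^2\Lambda$. The compact set $U$ of all $u_c/|u_c|$ is independent of $G$ and lies in $\binom kr$ subspaces of dimension $r$. By Gaussian concentration, $w(U)\le\sqrt r+L$. Thus (3) yields
$$\min_{u\in U}\max_{v\in E}\langle u,Gv\rangle\ge\sqrt s-\beta\sqrt r-o_P(\sqrt\Lambda)=\tau\sqrt r+(\varepsilon-o_P(1))\sqrt\Lambda.$$
Since $1^Tc\le\sqrt r$, (10) and (11) show that w.h.p. every such $c$ has a $v\in E$ with $c^Th(v)>0$.

For a general $c\ge0$ with at most $r$ nonzero entries, $c^Th\ge c_S^Th_S$ on $K_S$. If $c_S\ne0$ we apply the preceding conclusion to $c_S/|c_S|$. If $c_S=0$, any $h(v)$ violates (2). Hence $M_r^+>k-1+\nu$ w.h.p., and
$$M_0-M_r^+\le Q-\nu=\big((1+\varepsilon)^2+o_P(1)\big)\Lambda.$$

*An indicator objective attains the saving.* Take $s=(1-\varepsilon)^2\Lambda$ and fix $v_0\in E$. For $T\subseteq S$ with $|T|=r$, put $c_T=1_T/\sqrt r$ and $u_T=u_{c_T}$. Given $\Sigma$, the variable
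$$\max_{v\in E}\big\langle u_T/|u_T|,\,G(v-v_0)\big\rangle$$
has mean $w(E)$ and is $(\operatorname{diam}E)$-Lipschitz in $G$. By concentration and a union bound, its maximum over $T$ is at most $w(E)+(L+O_P(1))\operatorname{diam}E$. With (11), this gives
$$\max_T\max_{v\in E}\langle u_T,G(v-v_0)\rangle\le\sqrt s+o_P(\sqrt\Lambda).\tag{12}$$

The vector $y=\sqrt\Delta\,\Sigma^{1/2}Gv_0$ is rotation invariant in $W$, and $|y|^2$ has the law of $\Delta\chi^2_{k-1}/\chi^2_{q+1}$. So $y$ can be represented as $(1+o_P(1))Pg$, with a scalar factor.

For fixed $\eta\in(0,1)$, the number of $i\in S$ with $g_i\le-(1-\eta)\beta$ is binomial with mean $re^{\beta^2/2}\Phi(-(1-\eta)\beta)\gg r$. It is therefore at least $r$ w.h.p. The projection $P$ shifts these coordinates by a common $O_P(k^{-1/2})$. So if $T$ indexes the $r$ smallest coordinates of $y$ on $S$,
$$\langle u_T,Gv_0\rangle=c_T^Ty\le-(1-o_P(1))\beta\sqrt r.$$
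Combining this with (10) and (12),
$$\sqrt\Delta\max_{v\in E}c_T^Th(v)\le-(\tau+\beta)\sqrt r+\sqrt s+o_P(\sqrt\Lambda)=-(\varepsilon-o_P(1))\sqrt\Lambda.$$
By (2), $M_r\le k-1+\nu$ w.h.p. Hence $M_0-M_r\ge((1-\varepsilon)^2-o_P(1))\Lambda$. As $\varepsilon$ is arbitrary, (8) holds when $r/k\to0$.

### 5.4 Using a positive fraction of the support

Suppose now that $r/k$ is bounded away from zero. Then $k=o(n)$, $\tau\to\infty$, $\Lambda\sim r\tau^2$ and $M_0=(1+o_P(1))k\tau^2$.

Fix $T\subseteq S$ with $|T|=r$, and let $K=\{h\in K_S:\sum_{i\in T}h_i\ge0\}$. For $h\in K$,
$$\langle g,h\rangle\le\langle g-\tau1+\tau1_T,h\rangle\le|h|\Big(\sum_{i\in T}g_i^2+\sum_{i\in S\setminus T}(g_i-\tau)^2+R^2\Big)^{1/2}.$$
So $\delta(K)\le(k-r)\tau^2+3k$. By (2), (F1) and (F3), $M_r\le(k-r)\tau^2+o_P(k\tau^2)$.

The matching lower bound on $M_r^+$ is trivial if $r=k$, so let $r<k$. A vector $c\ge0$ with at most $r$ nonzero entries vanishes on some $I\subseteq S$ with $|I|=k-r$. Then $c^Th\ge0$ on $K_I\subseteq K_S$, so recovery requires $K_I\cap\ker A_m=\{0\}$. Lemmas 4.1 and 4.2 give
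$$(k-r)\tau^2-2\le\delta(K_I)\le\delta(K_S)=O(k\tau^2).$$
Apply (F3) with $\lambda=\varepsilon k\tau^2$. The failure probability is $e^{-\Omega(k\tau^2)}$, which survives a union bound over at most $2^k$ sets $I$. Thus $M_r^+\ge(k-r)\tau^2-o_P(k\tau^2)$. This proves (8) and Theorem 3.2. $\square$

*Proof of Corollary 3.3.* We have $M_0\asymp\Delta\asymp k\tau^2$ w.h.p. If $r/k\to0$, then $\Lambda=o(\Delta)$, so $M_r/M_0\to1$. If $k=o(n)$, then $M_0=(1+o_P(1))k\tau^2$ and $\Lambda/(k\tau^2)=r/k+o(1)$.

Conversely, suppose $M_0-M_r\le\varepsilon_n\Delta$ w.h.p., with $0<\varepsilon_n\to0$. Apply Theorem 3.2 to $r'=\min(r,\lceil\sqrt{\varepsilon_n}\,k\rceil)=o(n)$. Since $M_r\le M_{r'}$, it gives $r'=O(\varepsilon_nk)$. Hence $r'=r$ eventually, and $r/k\to0$. $\square$

## 6 Computing the Probability of Recovery

We prove Theorem 3.4. Passing to a subsequence, $k$ is either constant or tends to infinity. By Proposition 3.1, it suffices to identify the limit law of $(M_1-k-\Delta_{k-1})/\sigma_{k-1}$. Uniformity in $m$ then follows because the limiting distribution function is continuous.

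### 6.1 Many atoms

Suppose $k/\log n$ is bounded away from zero. Then $\log n=O(\sqrt{\Delta_k})$ by Lemma 4.1. For $r=1$ we have $\Lambda=O(\log n)$ and $\Lambda-\tau_k^2=o(\tau_k\sqrt k)$. Theorem 3.2 and (6) give
$$M_0-M_1=\tau_k^2+o_P(\sqrt{\Delta_k})=\Delta_k-\Delta_{k-1}+o_P(\sqrt{\Delta_k}).$$
Also $\sigma_{k-1}\sim\sigma_k$, by Lemma 4.1 if $k/n\to0$ and by continuity if $k/n$ has a positive limit. Lemma 4.2 now gives the limit $\Phi$, as required.

### 6.2 Few atoms

Suppose $k=o(\log n)$. In this subsection put $p=k-1$, $N=n-p$, $\tau=\tau_p$ and $\Delta=\Delta_p$. Then $k=o(\tau^2)$ and $k=o(\sqrt\Delta)$. Fix $z\in\mathbb R$ and let $m=\lfloor k+\Delta+z\sigma_p\rfloor$.

By (2), a program $\mathrm{LP}(e_j)$ with $j\notin S$ recovers $x^*$ only if the feasible set is a point. So, by Proposition 2.1, $M_1\le m$ exactly when some $I\subset S$ with $|I|=p$ is exposed. For such a set define
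$$X_I=p\cdot\operatorname{dist}\big(0,\operatorname{aff}\{a_i:i\in I\}\big)^2.$$

**Lemma 6.1.** *Fix $\varepsilon>0$. Outside an event of probability $o(1/k)$, the set $I$ is exposed if $\sqrt{X_I}\ge\sqrt\Delta+\varepsilon$, and is not exposed if $\sqrt{X_I}\le\sqrt\Delta-\varepsilon$.*

*Proof.* Condition on the columns in $I$, and project orthogonally along the directions of their affine hull. The hull becomes a point $\zeta\in\mathbb R^q$, with $q=m-p+1$ and $p|\zeta|^2=X_I$. The other columns form a standard Gaussian $q\times N$ matrix $G$. By separation, $I$ is exposed exactly when $Gy\ne\zeta$ for every probability vector $y$. For probability vectors $y$, put
$$\Psi(y)=\big|\,|y|g-\zeta\,\big|-\langle g',y\rangle.$$

If $I$ is not exposed, then $\min_y\max_{|u|=1}\langle u,Gy-\zeta\rangle\le0$. If it is exposed, then $\min_{|u|=1}\max_y\langle u,Gy-\zeta\rangle\le0$. Apply (F4) to both, using the symmetry of $g'$ in the first case and $\min\max\ge\max\min$ in the second. This gives
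$$\mathbb P(\text{not exposed})\le2\,\mathbb P(\min\Psi\le0),\qquad\mathbb P(\text{exposed})\le2\,\mathbb P(\min\Psi\ge0).\tag{13}$$

Let $g_1$ be the coordinate of $g$ along $\zeta$, and $g_\perp$ the orthogonal part. Put
$$\mu=\sqrt p\,\tau,\quad R_0^2=N\psi_2(\tau),\quad R=|(g'-\tau)_+|,\quad Y=p^{-1/2}\sum_j(g'_j-\tau)_+.$$
Then $\mu^2+R_0^2=\Delta$, $R_0/\mu\le\sqrt2/\tau$, $\mathbb EY=\mu$ and $\operatorname{Var}Y\le2$.

Choose $\omega$ with $k\ll\omega^2\ll\sqrt\Delta$. This implies $\omega=o(\tau)$. Since $\sqrt q=\sqrt\Delta+O(1)$, Chebyshev's inequality shows that
$$|g_1|,\quad\big||g_\perp|-\sqrt\Delta\big|,\quad|R-R_0|,\quad|Y-\mu|$$
are all at most $\omega$, except with probability $O(\omega^{-2})=o(1/k)$. Assume these bounds. With $\chi=\sqrt{X_I}$ and $t=\sqrt p\,|y|$,
$$\sqrt p\,\Psi(y)\ge\sqrt{(\chi-tg_1)^2+t^2|g_\perp|^2}-\mu-Rt.\tag{14}$$
Equality holds when $y$ is proportional to $(g'-\tau)_+$, and then $t=R/Y$.

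Suppose $\chi\ge\sqrt\Delta+\varepsilon$. Define an acute angle by $\sin\theta=(R+\omega)/|g_\perp|$. Then
$$\sin^2\theta=\frac{R_0^2+O(R_0\omega+\omega^2)}\Delta=\frac{R_0^2}\Delta+o(\Delta^{-1/2}),$$
so $\cos\theta=(\mu+o(1))/\sqrt\Delta$. The square root in (14) is at least $(\chi-tg_1)\cos\theta+t|g_\perp|\sin\theta\ge\chi\cos\theta+Rt$. Hence, for every $y$,
$$\sqrt p\,\Psi(y)\ge\chi\cos\theta-\mu\ge\varepsilon-o(1)>0.$$

Suppose instead $\chi\le\sqrt\Delta-\varepsilon$, and take the $y$ giving equality in (14). Then $\mu t-R_0=O(\omega)$, so $t=O(1/\tau+\omega/\sqrt\Delta)$ and $t\omega=o(1)$. It follows that
$$\sqrt p\,\Psi(y)\le\sqrt{\Delta(1+t^2)}-(\mu+R_0t)-\varepsilon+o(1).$$
Now $\Delta(1+t^2)-(\mu+R_0t)^2=(\mu t-R_0)^2=o(\sqrt\Delta)$. So the right side equals $-\varepsilon+o(1)<0$. In both cases (13) completes the proof. $\square$

Lemma 6.1 holds w.h.p. for all $k$ sets $I=S\setminus\{i\}$ at once. It remains to find the law of the largest $X_I$. Put $\bar a_i=p^{-1/2}\sum_{j\in S\setminus\{i\}}a_j$. This vector is independent of the differences of the columns in $S\setminus\{i\}$. So $|\bar a_i|^2-X_{S\setminus\{i\}}$ is chi-square with $p-1$ degrees of freedom, and its maximum over $i$ is $O_P(k)=o_P(\sqrt\Delta)$.

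In each row, the entries of $\bar a_i$ and $\bar a_j$, $i\ne j$, are standard normal with correlation $(k-2)/(k-1)$. Their squares have variance $2$ and correlation $((k-2)/(k-1))^2$. For constant $k$, the multivariate central limit theorem gives
$$\left(\frac{|\bar a_i|^2-m}{\sqrt{2m}}\right)_{i\in S}\ \Longrightarrow\ (Z_1,\dots,Z_k).$$

For $k\to\infty$, fix $j\in S$ and write $|\bar a_i|^2-|\bar a_j|^2=\langle\bar a_i-\bar a_j,\bar a_i+\bar a_j\rangle$. The two Gaussian factors are independent, with coordinate variances $2/p$ and at most $4$. The fourth moment of this inner product is therefore $O(m^2/k^2)$. By Markov's inequality and a union bound, its largest absolute value over $i$ is $o_P(\sqrt m)$. So $(\max_i|\bar a_i|^2-m)/\sqrt{2m}$ is asymptotically standard normal.

Finally $m=\Delta+(z+o(1))\sqrt{2\Delta}$. Therefore $\sqrt2\,(\max_I\sqrt{X_I}-\sqrt\Delta)$ converges in law to $z+\max_iZ_i$ for constant $k$, and to $\mathcal N(z,1)$ for $k\to\infty$. Letting $\varepsilon\downarrow0$ in Lemma 6.1, $\mathbb P(M_1\le m)$ tends to $\mathbb P(\max_iZ_i\ge-z)=F_k(z)$ in the first case and to $\Phi(z)$ in the second. This proves Theorem 3.4. $\square$

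## 7 Conclusions and Future Directions

We found the limiting Gaussian recovery probability of the scheme of [1], and the sharp number of measurements saved by its extension to any order $r=o(n)$. The converse shows that a nonnegative linear objective must involve a positive fraction of $k$ coordinates to move the Donoho–Tanner threshold. It does not restrict reweighting methods that use that many coordinates, such as [17].

The exact saving for $r$ proportional to $n$ remains open, since our argument needs the stopped cone to be narrow. It would also be useful to have rates of convergence, and analogous results for non-Gaussian matrices and noisy moments.
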